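\documentclass[reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\MST}{MST}
\DeclareMathOperator{\diam}{diam}

\title[Certifying shift through additive features]{Certifying Distribution Shift through Additive Features: Spanning Trees and Regular Curves}
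\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent\textbf{Proposition.}
Let $X$ be a compact metric space. Let $\kappa$ be the least factor lost when the $1$-Wasserstein distance on $X$ is replaced by an average of one-dimensional distances along Lipschitz features fixed in advance. Let $\tau$ be the supremum, over finite subsets, of minimum spanning tree length divided by diameter. Then $\frac12\sqrt\tau\le\kappa\le(2\tau)^C$ for an absolute constant $C$.
On finite spaces, $\kappa$ equals $\sqrt\tau$ up to logarithms of the size and aspect ratio.
By duality, this characterizes the spaces on which every Lipschitz predictor is an additive model, in an averaged family of fixed features, with a comparable certificate.
The connected ones are exactly the Ahlfors $1$-regular continua.
The number of features cannot be bounded in terms of $\tau$.
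\end{abstract}

\maketitle

\section{Introduction}

\begin{proposition}[Three forms of one target]\label{prop:target}
Let $(X,d)$ be a compact metric space and let $\ph\colon X\to\R$ be a random $1$-Lipschitz function. For $K>0$ the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all probability laws $P,Q$ on $X$,
\[
W_1(P,Q)\le K\,\E\,W_1(\ph_\#P,\ph_\#Q).
\]
\item For all $P,Q$ and all Lipschitz $f$,
\[
\int f\,dQ\le\int f\,dP+K\Lip(f)\,\E\,W_1(\ph_\#P,\ph_\#Q).
\]
\item Every $1$-Lipschitz $f$ has an additive representation $f(x)=c+\E\,g_\ph(\ph(x))$, where $g_\ph\colon\R\to\R$ is $K$-Lipschitz and depends measurably on $\ph$.
\end{enumerate}
\end{proposition}

We call such a random feature a \emph{monitor}. Let $\kappa(X)\in[1,\infty]$ be the infimum of the constants $K$ over all monitors.

Gokavarapu, Gadde, Rajasekhar and Bhargava \cite{GGRB} study risk certificates that multiply a Wasserstein radius by a Lipschitz constant. They pass to additive predictors so that the constant splits into univariate pieces. They compute the radius on the line, by sorting. Both steps are reductions to one dimension, and together they suggest a question.

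\medskip
\noindent\textbf{Question.}
\emph{On which covariate spaces can this reduction be made for all predictors and all shifts at once, at the cost of a constant factor? What is that factor?}
\medskip

The factor is $\kappa(X)$. We show that it is governed by
\[
\tau(X):=\sup\Bigl\{\frac{\MST(Y)}{\diam Y}:\ Y\subset X,\ 2\le\#Y<\infty\Bigr\},
\]
where $\MST(Y)$ is the length of a minimum spanning tree of $Y$.

\subsection{Three lines of work as one problem}

\noindent\textbf{Line 1: sliced distances.}
The average in (i) is a generalized sliced Wasserstein distance \cite{RPDB,KNSBR}. For linear features on a Euclidean ball, the sharp comparisons with $W_1$ are of H\"older type \cite{BG,CFMW,NWS}. Niles-Weed and Shkrob \cite{NWS} obtain Lipschitz comparisons when one law is discrete and transport goes to the nearest atom. Lipschitz features on metric spaces are studied in \cite{SMMN}. A feature chosen after $P$ and $Q$ can be a Kantorovich potential, and then nothing is lost \cite{DLTK}. Our features are arbitrary, but they are chosen before $P$ and $Q$.

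\noindent\textbf{Line 2: superposition.}
Statement (iii) is an averaged Lipschitz form of Kolmogorov's superposition theorem. For continuous functions on compact metric spaces, the governing invariant is covering dimension \cite{Ostrand,Sternfeld}.

\noindent\textbf{Line 3: embeddings.}
A monitor with finite constant embeds $W_1$ into $L_1$. Such embeddings fail for the square \cite{NS} and exist for quasiconformal trees \cite{FG}. Having a monitor is a strictly stronger property (Example~\ref{ex:cantor}).

We know of no earlier characterization of the spaces with $\kappa(X)<\infty$.

\subsection{Assumptions and their role}

\begin{assumption}[(A1) known support]
The covariate laws live on a known compact metric space $X$ with at least two points. The monitor depends only on $X$.
\end{assumption}

\begin{assumption}[(A2) Lipschitz conditional risk]
The conditional law of the label is unchanged by the shift, and the conditional expected loss is a Lipschitz function of the covariate.
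\end{assumption}

The theorems use only (A1). Under (A2), statement (ii) applied to the conditional expected loss is a risk certificate. Its shift term is at most $K$ times that of the full Wasserstein certificate.

\subsection{Main contributions}

Below, $C$ denotes an absolute constant.

\begin{theorem}[The square-root law]\label{thm:sqrt}
Every compact metric space satisfies $\kappa(X)\ge\frac12\sqrt{\tau(X)}$. If $X$ has $n$ points and its nonzero distances lie in $[1,\Delta]$, then
\[
\kappa(X)\le C\sqrt{\tau(X)}\,\log^C(2n\Delta).
\]
\end{theorem}

The main result removes all dependence on the number of points and scales.

\begin{theorem}[Characterization]\label{thm:main}
Every compact metric space satisfies $\kappa(X)\le(2\tau(X))^C$. Hence $\kappa(X)<\infty$ if and only if $\tau(X)<\infty$. For connected $X$, this holds if and only if $X$ is Ahlfors $1$-regular.
\end{theorem}

\begin{proposition}[A negative result: the number of features]\label{prop:neg}
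There is a constant $\tau_1$ with the following property. For every $s\ge0$ and $\eta>0$ there is a finite space $X$ with $\tau(X)\le\tau_1$ such that, for any $1$-Lipschitz $\ph_1,\dots,\ph_s$, some laws $P\ne Q$ satisfy $W_1(\ph_{i\#}P,\ph_{i\#}Q)\le\eta W_1(P,Q)$ for all $i$.
\end{proposition}

\subsection{A tempting inference}
One might expect any one-dimensional support to allow a reduction to one dimension. It does not. The four-corner Cantor set is Ahlfors $1$-regular and has $\kappa=\infty$. What counts is the length needed to connect the support, at every location and scale.

\subsection{Plan}
Section~\ref{sec:prelim} proves Proposition~\ref{prop:target} and lists the cited tools. Section~\ref{sec:one} proves Theorem~\ref{thm:sqrt}. Section~\ref{sec:two} reduces to graphs and decomposes Lipschitz functions on them. Section~\ref{sec:three} builds the monitor and proves Theorem~\ref{thm:main}. Section~\ref{sec:fail} proves Proposition~\ref{prop:neg}, and Section~\ref{sec:ex} gives examples.

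\section{Preliminaries}\label{sec:prelim}

\subsection{Transport norms and features}

Balls are closed, and $d(x,\emptyset)=\infty$. For a signed measure $\mu$ of total mass zero, put $\|\mu\|=\sup_{\Lip(f)\le1}\int f\,d\mu$. Kantorovich--Rubinstein duality says that $\|P-Q\|=W_1(P,Q)$. Put $H_\ph(t)=\mu(\ph>t)$. For Lipschitz $g\colon\R\to\R$,
\begin{equation}\label{eq:tail}
\int g\circ\ph\,d\mu=\int_\R g'H_\ph,\qquad \|\ph_\#\mu\|=\int_\R|H_\ph|.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:target}]
Duality gives (i)$\Leftrightarrow$(ii), and \eqref{eq:tail} gives (iii)$\Rightarrow$(i). Assume (i) and let $\Lip(f)\le1$. The map $H\mapsto\int f\,d\mu$ is a well-defined functional of norm at most $K$ on a subspace of $L_1(\Pp\otimes dt)$. By Hahn--Banach it is represented by a function $b$ with $|b|\le K$. Set $g_\ph(t)=\int_{\ph(x_0)}^tb(\ph,s)\,ds$ and test with $\mu=\delta_x-\delta_{x_0}$.
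\end{proof}

\begin{lemma}[Reductions]\label{lem:red}
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $X$ embeds in $X'$ with distortion $a$, then $\kappa(X)\le a\,\kappa(X')$.
\item It suffices to test finitely supported $\mu$, and $\kappa(X)=\sup\{\kappa(Y):Y\subset X\text{ finite}\}$.
\item An $s$-separated subset of a ball of radius $R$ has at most $1+2\tau(X)R/s$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), restrict the monitor and use McShane's extension theorem to compare transport norms.

For (b), both sides of (i) are continuous in $\|\cdot\|$, and finitely supported measures on a dense set are dense. Take increasing finite sets with dense union, and a monitor of constant $K$ on each. Extend the features to $X$ and normalize them to vanish at a fixed point. Their laws live on a compact set of functions, so they have a weak limit point. This limit has constant $K$, because $\ph\mapsto\|\ph_\#\mu\|$ is continuous.

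For (c), note that $k$ such points have $\MST\ge(k-1)s$.
\end{proof}

\subsection{Cited tools}

A \emph{$2$-spanner} of a finite metric space is a graph on its points, with edges weighted by distance, whose path metric is at most $2d$. The \emph{bandwidth} of a graph is the least $b$ such that, in some ordering of the vertices, neighbours are at most $b$ positions apart.

\begin{enumerate}[label=(T\arabic*)]
\item \cite{Bartal} For every $r>0$, an $n$-point metric space has a random partition into cells of diameter at most $r$ such that each ball of radius $r/(C\log 2n)$ lies in one cell with probability at least $1/2$.
\item \cite[Theorem 1]{BLW} A finite metric space with doubling constant $\lambda\ge2$ has a $2$-spanner of total length at most $\lambda^C\MST$.
\item \cite{CS} There are a constant $c_0$ and finite unweighted trees of arbitrarily large bandwidth in which every subtree $T'$ has at most $1+c_0\diam T'$ vertices.
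\end{enumerate}

\section{Core result I}\label{sec:one}

This section proves Theorem~\ref{thm:sqrt}.

\subsection{A shift that hides from the monitor}

Let $Y\subset X$ be finite, and root a minimum spanning tree of $Y$. A non-root vertex $u$ has a parent $u^*$, at distance $\ell_u$. With independent uniform signs $\eps_u$, set
\[
\mu=\sum_u\eps_u(\delta_u-\delta_{u^*}).
\]
Write $x\sim_ty$ if $x$ and $y$ are joined by tree edges of length at most $t$. By minimality of the tree, $x\sim_ty$ whenever $t\ge d(x,y)$. Each class of $\sim_t$ contains at most one $u$ with $\ell_u>t$, namely its top vertex. Hence in
\[
f(x)=\int_0^\infty\sum_{u:\ \ell_u>t}\eps_u\one[x\sim_tu]\,dt
\]
the integrand lies in $\{0,\pm1\}$ and is constant on classes. So $f$ is $2$-Lipschitz on $Y$. Since $u\not\sim_tu^*$ for $t<\ell_u$, we have $\E_\eps\int f\,d\mu=\sum_u\ell_u$. Thus $\E_\eps\|\mu\|\ge\frac12\MST(Y)$.

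Fix a $1$-Lipschitz $\ph$. Then $H_\ph=\sum_u\pm\eps_u\one_{I_u}$, where $|I_u|\le\ell_u$ and all $I_u$ lie in one interval of length $\diam Y$. Cauchy--Schwarz gives
\[
\E_\eps\|\ph_\#\mu\|\le\sqrt{\diam Y\cdot\MST(Y)}.
\]
Averaging over the monitor yields $\kappa(X)\ge\frac12\sqrt{\tau(X)}$. \qed

\subsection{A matching monitor, up to logarithms}

In this subsection, $\lesssim$ hides factors $C\log^C(2n\Delta)$. The scales $r$ are the powers of two in $[\frac12,2\Delta)$. The plan is to give the bumps of one scale nearly distinct positions on the line, as in Feige's work on bandwidth \cite{Feige}.

\emph{Bumps.} Take independent partitions from (T1), with padding radius $2\eta r$ and $1/\eta\lesssim1$. At the top scale use the trivial partition. For a cell $U$ fix $x_U\in U$ and put
\[
b_U=\min\{\eta r,(d(\cdot,X\setminus U)-\eta r)_+\},\qquad \theta_U=b_U\Big/\E\sum_{U'}b_{U'}.
\]
The denominator is $1$-Lipschitz and lies in $[\eta r/2,\eta r]$. So $\theta_U\le2$ and $\Lip(\theta_U)\lesssim1/r$.

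For $1$-Lipschitz $f$, let $f_r=\E\sum_U\theta_Uf(x_U)$. Then $f_{1/2}=f$, and $f_r$ is constant at the top scale. With $U'$ ranging over the cells at scale $2r$,
\[
f_r-f_{2r}=\E\sum_{U,U'}\theta_U\theta_{U'}\bigl(f(x_U)-f(x_{U'})\bigr).
\]
In each nonzero term the last factor is at most $3r$ in absolute value. Therefore
\begin{equation}\label{eq:bumps}
\|\mu\|\lesssim\sum_r\E\sum_i\Bigl|\int\psi_i\,d\mu\Bigr|,
\end{equation}
where the $\psi_i$ are the nonzero functions $r\theta_U\theta_{U'}$, divided by a factor $\lesssim1$ so as to be $1$-Lipschitz with values in $[0,r]$. Their supports have diameter at most $r$ and are $\eta r$-separated. Pick $x_i$ in the support of $\psi_i$.

\emph{Positions.} At each scale fix $O(\log2n)$ partitions such that every point is padded in at least one. Let $h$ be the sum of $\xi_Ub_U$ over all their cells, with independent uniform $\xi_U\in[0,1]$, divided by a factor $\lesssim1$ so as to be $1$-Lipschitz. Given $x\ne y$, choose a scale in $[d(x,y)/2,d(x,y))$ and a cell in which $x$ is padded. This cell misses $y$. Conditioning on the other coefficients gives
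\[
\Pp(|h(x)-h(y)|\le s)\lesssim s/d(x,y).
\]
Let $M_i=\#\{j:|h(x_i)-h(x_j)|\le3r\}$. Summing over dyadic annuli and using Lemma~\ref{lem:red}(c) gives $\E_hM_i\lesssim\tau(X)$.

\emph{The monitor.} Let $\ph=h+\sum_i\eps_i\psi_i$ with independent uniform $\eps_i\in\{0,1\}$. It is $2$-Lipschitz. The supports are disjoint, so $H_\ph=H_h+\sum_i\eps_iD_i$ with $D_i=H_{h+\psi_i}-H_h$. The function $D_i$ has integral $\int\psi_i\,d\mu$ and is supported in $[h(x_i)-r,h(x_i)+2r]$. Where $D_i\ne0$, at most $M_i$ of the $D_j$ are nonzero. The Khintchine and Cauchy--Schwarz inequalities give
\[
\E_\eps\|\ph_\#\mu\|\ge\frac1{\sqrt8}\int\Bigl(\sum_iD_i^2\Bigr)^{1/2}
\ge\frac1{\sqrt8}\sum_iM_i^{-1/2}\Bigl|\int\psi_i\,d\mu\Bigr|.
\]
Average over $h$ using Jensen's inequality, then over the partitions and a uniformly chosen scale. By \eqref{eq:bumps}, the monitor $\ph/2$ has constant $\lesssim\sqrt{\tau(X)}$. \qed

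\section{Core result II}\label{sec:two}

The preceding monitor inspects one scale at a time. To remove the logarithms, a single feature must serve all scales together. This section prepares the geometry.

\subsection{Reduction to graphs of linear growth}

A \emph{metric graph} is a finite connected graph whose edges are intervals, with its path metric and length measure $|\cdot|$. It has \emph{growth $D$} if $|B(x,r)|\le Dr$ for all $x$ and $r$.

The first step of the next proof adapts an argument of Filtser and Solomon \cite{FS}. Reattaching long edges is in the spirit of Gupta and Talwar \cite{GT}.

\begin{lemma}[Completion]\label{lem:graph}
A finite space $X$ embeds with distortion at most $8$ in a metric graph of growth $(2\tau(X))^C$.
\end{lemma}

\begin{proof}
Here $\lesssim$ hides factors $(2\tau)^C$, where $\tau=\tau(X)$.

\emph{A locally light spanner.} Scan the pairs $uv$ by increasing distance, and add $uv$ as an edge if the current graph distance exceeds $2d(u,v)$. This gives a $2$-spanner $S$. Every other path between the ends of an edge $e$ is longer than $2|e|$. Otherwise the last edge added to the resulting cycle would have been rejected.

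Let $Y\subset X$. By Lemma~\ref{lem:red}(c), $(Y,d_S)$ has doubling constant $O(\tau)$. Take its spanner from (T2) and replace each edge by a shortest path of $S$. By the previous paragraph, these paths contain every edge of $S$ with both ends in $Y$. Hence
\begin{equation}\label{eq:light}
\sum_{uv\in S,\ u,v\in Y}d(u,v)\lesssim\diam Y.
\end{equation}

\emph{The graph.} For an edge $e$ with endpoint $u$, call an edge $e'$ a \emph{candidate} for $(e,u)$ if $|e'|\le|e|/10$ and $e'$ has an endpoint within $|e'|/10$ of $u$. The nodes of $\Gamma$ are the points of $X$ and one node $c_e$ for each edge $e$. For each $(e,u)$ add a \emph{leg} of length $|e|/2$ from $c_e$ to a \emph{foot}. The foot is $c_{e'}$ for a longest candidate $e'$, or $u$ if there is no candidate.

Embed $X$ isometrically in a normed space. Let $\pi$ fix $X$, send $c_e$ to the midpoint of $e$, and be affine on legs. The foot of $(e,u)$ lands within $0.06|e|$ of $u$. So $\pi$ scales each leg by a factor in $[\frac12,2]$, and $d\le2d_\Gamma$ on $X$.

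By induction on $|e|$, we have $d_\Gamma(u,c_e)\le|e|$. Indeed, if the foot is $c_{e'}$, then $u$ is joined to an endpoint of $e'$ by a path of $S$ of length at most $|e'|/5$. This gives $d_\Gamma(u,c_e)\le|e|/2+|e'|+2|e'|/5\le|e|$. Thus $\Gamma$ is connected and $d_\Gamma\le4d$ on $X$.

\emph{Growth.} We first show:
\begin{itemize}
\item[$(*)$] there are $\lesssim1$ pairs $(e,u)$ such that $|e|\ge s$, the point $u$ lies in a given ball of radius $10s$ of the normed space, and no candidate is longer than $s$.
\end{itemize}
If two such pairs had $200s\le|e_1|\le|e_2|/10$, then $e_1$ would be a candidate for the second. So the lengths lie in $[s,200s]\cup[\ell,10\ell]$ for a single $\ell\ge200s$. Applying \eqref{eq:light} to each range proves $(*)$.

Let $B=B_\Gamma(x,r)$. The legs with $|e|\le4r$ that meet $B$ have total length $\lesssim r$, by \eqref{eq:light}. Every leg meets $B$ in length at most $8r$, so it remains to count the legs with $|e|>4r$.

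Suppose that $B$ contains a node $c_{e'}$ with $|e'|>4r$. All legs at this node are longer than $2r$, so they cover $B$. There are $\lesssim1$ of them, by $(*)$ with $s=|e'|$. Suppose instead that $B$ contains no such node. Then each leg to be counted has $x$ in its interior or its foot in $B$, and $(*)$ applies with $s=4r$.
\end{proof}

\subsection{Segments and depth}

Until the end of Section~\ref{sec:three}, $\Gamma$ is a metric graph of growth $D\ge2$, scaled to have diameter $1$. Now $\lesssim$ hides factors $D^C$. For $r\le1$ we have $|B(x,r)|\ge r/2$. So an $r$-separated set has $O(DR/r)$ points in a ball of radius $R\ge r$. We orient the edges and write $v'$ for the derivative of $v$.

Fix $o\in\Gamma$, and put
\[
h=d(o,\cdot),\qquad r_k=2^{-k}\quad(k\ge0),\qquad A=2^{10}.
\]
Call $\ph$ \emph{admissible} if $\Lip(\ph-h)\le\frac12$.

We choose \emph{segments} in stages, as a simple substitute for the corona decomposition of David and Semmes \cite{DS}. Stage $0$ consists of $\{o\}$. At stage $k\ge1$, while some $x$ is farther than $2r_k$ from all chosen segments, add the initial piece of length $r_k$ of a geodesic from $x$ to $o$. Then:
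\begin{itemize}
\item distinct segments of stages $j\le k$ are more than $r_k$ apart;
\item every point is within $2r_k$ of a segment of stage at most $k$;
\item on each segment, an admissible $\ph$ satisfies $|\ph(y)-\ph(y')|\ge\frac12d(y,y')$.
\end{itemize}
Let $\rho_k(x)$ be the distance from $x$ to the segments with stage in $[k-10,k+10]$. The scale $k$ is \emph{busy} at $x$ if $\rho_k(x)\le Ar_k$, and \emph{quiet} otherwise. Scales $k\le10$ are busy everywhere.

\begin{lemma}[Quiet scales]\label{lem:quiet}
Let $k$ be quiet at $x$. Then exactly one segment of stage at most $k+10$ meets $B(x,Ar_k)$. If $\ph$ is admissible and $8r_k\le d(x,y)\le16r_k$, then $|\ph(x)-\ph(y)|\ge\frac14d(x,y)$.
\end{lemma}

\begin{proof}
Such segments have stage at most $k-11$, so two of them would be more than $2Ar_k$ apart. Both $x$ and $y$ are therefore within $2r_{k+10}$ of the same segment. This gives $|\ph(x)-\ph(y)|\ge\frac12d(x,y)-8r_{k+10}$.
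\end{proof}

We count busy scales smoothly. Put
\[
w_k=\min\Bigl\{1,\Bigl(3-\frac{\rho_k}{Ar_k}\Bigr)_+\Bigr\},\qquad N_k=\sum_{j\le k}w_j,\qquad N=\sum_{j\ge0}w_j.
\]
If $k$ is busy at $x$, then $w_k=1$ on $B(x,Ar_k)$. In particular, the values $N_k(x)$ at the busy scales of $x$ are $1$-separated. Summing Lipschitz constants gives
\begin{equation}\label{eq:slow}
|N_k(x)-N_k(y)|\le2\qquad\text{if }d(x,y)\le Ar_k.
\end{equation}
The sets $\Omega_n=\{N>n\}$ are open. Write $E_n=\Gamma\setminus\Omega_n$, and note that $E_0=\emptyset$.

\begin{lemma}[A John--Nirenberg estimate]\label{lem:JN}
There is $\Lambda$ with $1\le\Lambda\lesssim1$ such that, for all $x$, $k$ and real $n$,
\begin{equation}\label{eq:JN}
|\Omega_n\cap B(x,Ar_k)|\lesssim r_k\min\{1,e^{-(n-N_k(x))/\Lambda}\}.
\end{equation}
\end{lemma}

\begin{proof}
For $j\ge k$, cover $\{w_j>0\}\cap B(x,Ar_k)$ by balls of radius $Ar_j$. It suffices to use $O(D)$ balls for each segment in $B(x,5Ar_k)$ whose stage is within $10$ of $j$. These segments are disjoint. Each is used for at most $21$ values of $j$ and has length comparable to $r_j$, except for $\{o\}$, which occurs only when $k\le j\le10$. So the radii of all the balls, over all $j\ge k$, have sum $\lesssim r_k$.

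Let $T_k=\sum_{j\ge k}w_j$, truncated at an arbitrary finite scale, and let
\[
\sigma_i=\sup_{x,k}r_k^{-1}\int_{B(x,Ar_k)}T_k^i.
\]
Since $T_k^i\le i\sum_{j\ge k}w_jT_j^{i-1}$, the covering gives $\sigma_i\le i\Lambda_0\sigma_{i-1}$ with $1\le\Lambda_0\lesssim1$. Also $\sigma_0\le AD$. With $\Lambda=2\Lambda_0$ we get $\int_{B(x,Ar_k)}e^{T_k/\Lambda}\le2ADr_k$. Remove the truncation and note that $N\le T_k+N_k(x)+2$ on the ball. Markov's inequality and the growth bound give \eqref{eq:JN}.
\end{proof}

In particular $N<\infty$ almost everywhere. Fix an integer $m$ with $3\le m\lesssim1$ such that
\begin{equation}\label{eq:m}
|\Omega_n\cap B(x,Ar_k)|\le r_k/4\qquad\text{whenever }n\ge N_k(x)+m-2.
\end{equation}

\subsection{Atomic decomposition}

For an open set $V$, let $d^V(x,y)$ be the infimum of $|\gamma\setminus V|$ over arcs $\gamma$ from $x$ to $y$. This is a pseudometric bounded by $d$, and $d^V(\cdot,y)$ is locally constant on $V$.

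The sets $V_k=\{N-N_k>m\}$ are open and decrease with $k$. Let $\cZ_0=\{o\}$, and for $k\ge1$ let $\cZ_k$ be a maximal $r_k$-separated set. For $z\in\cZ_k$ put
\[
\chi_{k,z}=\bigl(2-d^{V_k}(\cdot,z)/r_k\bigr)_+,\qquad
\theta_{k,z}=\chi_{k,z}\Bigl(\sum_{y\in\cZ_k}\chi_{k,y}^2\Bigr)^{-1/2}.
\]
We have $\chi_{k,z}\ge1$ on $B(z,r_k)$. By \eqref{eq:slow} and \eqref{eq:m}, $|V_k\cap B(z,3r_k)|\le r_k/4$, so $\chi_{k,z}$ is supported in $B(z,3r_k)$. Both functions are locally constant on $V_k$ and have Lipschitz constant $\lesssim1/r_k$. Also $\sum_z\theta_{k,z}^2=1$.

\begin{definition}[Sites]\label{def:site}
For an integer $n\ge0$, a \emph{site of generation $n$} is a tuple $\alpha=(n,k,z,z')$ with $k\ge1$, $z\in\cZ_k$, $z'\in\cZ_{k-1}$ and $d(z,z')\le9r_k$, such that
\begin{enumerate}[label=(\alph*)]
\item $d(z,E_n)>50r_k$;
\item $N_k(z)\le n+m+3$;
\item $k$ is busy at $z$, or $d(z,E_n)\le110r_k$.
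\end{enumerate}
Let $\cA_n$ be the set of these sites. Write $k_\alpha=k$, $r_\alpha=r_k$, $z_\alpha=z$, $B_\alpha=B(z,3r_k)$ and $\theta_\alpha=\theta_{k,z}\theta_{k-1,z'}$.
\end{definition}

The sites depend only on $\Gamma$. The function $\theta_\alpha$ takes values in $[0,1]$, is supported in $B_\alpha$, and is locally constant on $V_{k_\alpha}$.

\begin{lemma}[Counting sites]\label{lem:count}
For all $x$, $n$ and $j$,
\begin{gather}
n-m<N_{k_\alpha}(x)\le n+m+5\quad\text{if }\alpha\in\cA_n,\ d(x,z_\alpha)\le Ar_\alpha,\label{eq:gen}\\
\#\{\alpha\in\cA_n:d(x,z_\alpha)\le25r_\alpha\}\lesssim1,\label{eq:overlap}\\
\sum_{\alpha\in\cA_n,\ B_\alpha\subset B(x,Ar_j)}r_\alpha\lesssim r_j\min\{1,e^{-(n-N_j(x))/\Lambda}\}.\label{eq:mass}
\end{gather}
\end{lemma}

\begin{proof}
By (a), $B_\alpha\subset\Omega_n$. Since $|B_\alpha|\ge r_\alpha/2$, \eqref{eq:m} forces $N_{k_\alpha}(z_\alpha)>n-m+2$. With (b) and \eqref{eq:slow}, this gives \eqref{eq:gen}.

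Consider a site of scale $k$ counted in \eqref{eq:overlap}. If $k$ is busy at $z_\alpha$, then $w_k(x)=1$, and \eqref{eq:gen} leaves $O(m)$ choices of $k$. Otherwise $25r_k<d(x,E_n)\le135r_k$, which leaves at most three choices. Each scale contributes $O(D^2)$ sites.

Finally, \eqref{eq:mass} follows from $B_\alpha\subset\Omega_n$, \eqref{eq:overlap} and \eqref{eq:JN}.
\end{proof}

\begin{proposition}[Atoms]\label{prop:atoms}
Let $f\colon\Gamma\to\R$ be $1$-Lipschitz. There are $4$-Lipschitz functions $u_n$, locally constant on $\Omega_{n+m+1}$, with $f'=\sum_{n\ge0}u_n'$ almost everywhere. For each admissible $\ph$ there are $16$-Lipschitz functions $G_\alpha\colon\R\to\R$, depending continuously on $\ph$, such that $|G_\alpha(\ph(z_\alpha))|=O(r_\alpha)$ and
\begin{equation}\label{eq:atoms}
u_n'=\sum_{\alpha\in\cA_n}\bigl(\theta_\alpha^2\,G_\alpha\circ\ph\bigr)'\qquad\text{almost everywhere.}
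\end{equation}
\end{proposition}

\begin{proof}
\emph{Splitting by depth.} This step is a Calder\'on--Zygmund decomposition. Let $x,y\in E_n$ with $r_k\le d(x,y)<2r_k$. An arc from $x$ to $y$ has length at least $d(x,y)$ inside $B(x,2r_k)$. By \eqref{eq:m}, $d^{\Omega_{n+m}}(x,y)\ge\frac12d(x,y)$. So
\[
f_n=\inf_{y\in E_n}\bigl(f(y)+2d^{\Omega_{n+m}}(\cdot,y)\bigr)
\]
equals $f$ on $E_n$, is $2$-Lipschitz, and is locally constant on $\Omega_{n+m}$. Put $f_n=0$ when $E_n=\emptyset$, and let $u_n=f_{n+1}-f_n$. Then $u_n=0$ on $E_n$, and $\sum_{i<n}u_i=f$ on $E_n$. Lipschitz functions have equal derivatives almost everywhere on a set where they agree, and $\bigcup_nE_n$ has full measure. Hence $f'=\sum_nu_n'$.

\emph{Splitting by scale.} Fix $n$ and $\ph$. For a segment $I$, define $F_I$ by $F_I\circ\ph=u_n$ on $I$, and extend it by constants outside the interval $\ph(I)$. It is $8$-Lipschitz, and $|F_I(\ph(x))-u_n(x)|\le16\,d(x,I)$.

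For $z\in\cZ_k$ fix a segment $I(k,z)$ of stage at most $k$ within $2r_k$ of $z$. Put $F_{k,z}=0$ if $d(z,E_n)\le50r_k$, and $F_{k,z}=F_{I(k,z)}$ otherwise. In both cases $F_{k,z}\circ\ph-u_n=O(r_k)$ on $B(z,5r_k)$. Therefore
\[
u_{n,k}=\sum_{z\in\cZ_k}\theta_{k,z}^2\,F_{k,z}\circ\ph
\]
converges uniformly to $u_n$. The function $u_{n,0}$ is constant, and
\[
u_{n,k}-u_{n,k-1}=\sum_{d(z,z')\le9r_k}\theta_{k,z}^2\theta_{k-1,z'}^2\,(F_{k,z}-F_{k-1,z'})\circ\ph.
\]
A term vanishes unless $(n,k,z,z')$ is a site:
\begin{itemize}
\item If (a) fails, both functions $F$ are zero.
\item If (b) fails, then $B(z,Ar_k)\subset\Omega_{n+m+1}$, so $u_n$ is constant on this ball and both functions $F$ come from segments. For $x\in B(z,3r_k)$, each segment is within $16r_k$ of $x$. So $F_I(\ph(x))$ is a value of $u_n$ at a point within $64r_k$ of $x$, and the two values agree.
\item If (c) fails, both functions come from segments. By Lemma~\ref{lem:quiet} the segments coincide.
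\end{itemize}
Put $G_\alpha=F_{k,z}-F_{k-1,z'}$. The stated bounds follow. Each term has Lipschitz constant $\lesssim1$, so by \eqref{eq:overlap} the series may be differentiated term by term.
\end{proof}

\section{Core result III}\label{sec:three}

Each atom will be read from the difference of two features that differ only in $B_\alpha$. All atoms must then share one real line. A random perturbation keeps them from obstructing each other.

\subsection{The monitor}

\begin{lemma}[A product is an average of differences]\label{lem:id}
Let $G$ be continuous with primitive $\widetilde G$. For $s>0$ put $g_a=\frac2s\widetilde G-2aG$. Then, for $t\in\R$ and $y\in[0,1]$,
\[
y^2G(t)=\int_0^1\bigl[g_a\bigl(t+s(y-a)_+\bigr)-g_a(t)\bigr]\,da.
\]
\end{lemma}

\begin{proof}
The integrand vanishes for $a>y$. For $a<y$ it is the derivative in $a$ of
\[
\tfrac{2a}s\bigl[\widetilde G(t+s(y-a))-\widetilde G(t)\bigr]+a^2G(t).\qedhere
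\]
\end{proof}

Let $\mathcal N$ be the set of pairs $(k,z)$ such that $z\in\cZ_k$ and $k$ is busy at some point of $B(z,r_k)$. Take independent random variables $\xi_{k,z}$ and $a_\alpha$, uniform on $[0,1]$, and $\eps_\alpha\in\{0,1\}$ with mean $p$. Define
\begin{equation}\label{eq:monitor}
\psi_\alpha=\delta r_\alpha(\theta_\alpha-a_\alpha)_+,\qquad
\ph=h+\delta\sum_{(k,z)\in\mathcal N}\xi_{k,z}\,r_k\chi_{k,z}+\sum_\alpha\eps_\alpha\psi_\alpha.
\end{equation}

\begin{lemma}[Admissibility]
There is $\delta\le1/40$ with $1/\delta\lesssim1$ such that $\ph$ is admissible for all values of the random variables.
\end{lemma}

\begin{proof}
By \eqref{eq:gen}, at each point $\lesssim1$ terms of scale $k$ are nonzero. Each is $O(r_k)$, so the series converges uniformly. Each term has Lipschitz constant $\lesssim\delta$.

Let $N(x)<\infty$. A term of scale $k$ can have nonzero derivative at $x$ only if $x\notin V_k$, that is, $N(x)-m\le N_k(x)\le N(x)$. For a term of the first sum we also have $w_k(x)=1$, which leaves at most $m+1$ scales. For the second sum, \eqref{eq:gen} leaves $O(m)$ generations, and \eqref{eq:overlap} applies to each. Hence $\Lip(\ph-h)\lesssim\delta$.
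\end{proof}

Fix this $\delta$. Three parameters remain: $p\in(0,\frac12]$, an integer $M\ge1$, and an integer $q\ge2m'$, where $m'=2m+9$. Until they are chosen, no implicit constant depends on them.

\begin{definition}[Zones and free levels]
The \emph{zone} of a site is $Z_\alpha(\ph)=[\ph(z_\alpha)-5r_\alpha,\ph(z_\alpha)+5r_\alpha]$. For $\alpha\in\cA_n$, let $S_\alpha(\ph)$ be the set of $t\in Z_\alpha(\ph)$ that lie in at most $M$ zones of generation $n$ and in no zone of generation at least $n+q$.
\end{definition}

The sites with $t\in S_\alpha(\ph)$ belong to at most $q$ consecutive generations. Thus
\begin{equation}\label{eq:free}
\sum_\alpha\one_{S_\alpha(\ph)}\le qM.
\end{equation}

\subsection{Collisions}

Fix a point $x$ and a generation $n$. Call a site $\beta$ \emph{deep} if its generation is at least $n+q$. Call it \emph{near} if $d(x,z_\beta)\le25r_\beta$, and \emph{far} otherwise.

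Let $j_0$ be the least $j$ with $N_j(x)>n+m'$, and put $W=B(x,16r_{j_0})$. If there is no such $j$, put $j_0=\infty$ and $W=\emptyset$. Define the event
\[
\cL_{x,n}=\{\ph(x)\in Z_\beta(\ph)\text{ for some deep }\beta\text{ with }z_\beta\in W\}.
\]
We record three facts.
\begin{enumerate}[label=(W\arabic*)]
\item If $W\neq\emptyset$, then $x\in\Omega_{n+m+1}$.
\item A near deep site $\beta$ has $z_\beta\in W$. Indeed, \eqref{eq:gen} gives $N_{k_\beta}(x)>n+q-m>n+m'+1$. So $k_\beta>j_0$ and $25r_\beta<16r_{j_0}$.
\item If $W\ne\emptyset$, $\alpha\in\cA_n$ and $x\in B_\alpha$, then $16r_{j_0}<r_\alpha$ and $\psi_\alpha$ is constant on $W$. Indeed, \eqref{eq:gen} gives $N_{j_0}(x)-N_{k_\alpha}(x)>m+4$. So $j_0\ge k_\alpha+5$, and by \eqref{eq:slow} the connected set $W$ lies in $V_{k_\alpha}$.
\end{enumerate}

\begin{lemma}[Only local obstructions matter]\label{lem:coll}
Let $\alpha\in\cA_n$ and $x\in B_\alpha$. Condition on $\eps_\alpha=0$, and put
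\[
\ph_0=\ph,\qquad\ph_1=\ph+\psi_\alpha,\qquad S=S_\alpha(\ph_0)\cap S_\alpha(\ph_1).
\]
On $\cL_{x,n}$, neither $\ph_0(x)$ nor $\ph_1(x)$ lies in $S$. Off $\cL_{x,n}$, both lie in $S$, except on an event of probability $\lesssim\eta:=M^{-1}+e^{-q/(2\Lambda)}$.
\end{lemma}

\begin{proof}
Both features are admissible, and $a_\alpha$ is independent of $\ph_0$. Say that $\beta$ is \emph{hit} if $\ph_i(x)\in Z_\beta(\ph_{i'})$ for some $i,i'\in\{0,1\}$. The hit is \emph{direct} if this occurs with $i=i'$, and \emph{indirect} if it occurs only with $i\ne i'$.

If $z_\beta\in W$, the conditions with $i=i'=0$ and $i=i'=1$ are equivalent, by (W3). This proves the first assertion. It also shows that, off $\cL_{x,n}$, no deep site centred in $W$ is hit directly.

We always have $\ph_i(x)\in Z_\alpha(\ph_{i'})$, since $\frac32\cdot3r_\alpha+\delta r_\alpha\le5r_\alpha$. By Markov's inequality it therefore suffices to prove two bounds.
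\begin{enumerate}[label=(\Roman*)]
\item The expected number of sites of generation $n$ that are hit is $\lesssim1$.
\item The expected number of deep sites that are hit, not counting direct hits of sites centred in $W$, is $\lesssim e^{-q/(2\Lambda)}$.
\end{enumerate}

\emph{One site.} An indirect hit requires $\psi_\alpha(x)$ or $\psi_\alpha(z_\beta)$ to be nonzero and to lie in an interval of length $10r_\beta$ determined by $\ph_0$. Integrating over $a_\alpha$ gives
\begin{equation}\label{eq:indirect}
\Pp(\beta\text{ is hit indirectly})\lesssim r_\beta/r_\alpha.
\end{equation}
Now let $\beta$ be far. Put $d_\beta=d(x,z_\beta)$ and define $j=j(\beta)$ by $8r_j<d_\beta\le16r_j$. Then $k_\beta>j$ and $B_\beta\subset B(x,18r_j)$.

If $j$ is busy at $x$, choose $z\in\cZ_j$ within $r_j$ of $x$. Then $(j,z)\in\mathcal N$, $\chi_{j,z}(x)\ge1$ and $\chi_{j,z}(z_\beta)=0$. Each difference $\ph_i(x)-\ph_{i'}(z_\beta)$ is affine in $\xi_{j,z}$ with slope at least $\delta r_j$. So a hit has probability $\lesssim r_\beta/r_j$.

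If $j$ is quiet at $x$, Lemma~\ref{lem:quiet} excludes a direct hit, since $d_\beta/4>5r_\beta$. If moreover $d_\beta\ge r_\alpha$, it excludes every hit, since $d_\beta/4-\delta r_\alpha>d_\beta/5>5r_\beta$. Thus, for far $\beta$,
\begin{equation}\label{eq:hit}
\Pp(\beta\text{ is hit})\lesssim\frac{r_\beta}{r_j}\one[j\text{ busy at }x]+\frac{r_\beta}{r_\alpha}\one[d_\beta<r_\alpha].
\end{equation}

\emph{Proof of \textup{(I)}.} There are $\lesssim1$ near sites, by \eqref{eq:overlap}. For a far $\beta\in\cA_n$ we have $N_j(x)\le N_{k_\beta}(z_\beta)+2\le n+m+5$. By \eqref{eq:mass}, the first terms in \eqref{eq:hit} have sum
\[
\lesssim\sum_{j\text{ busy at }x,\ N_j(x)\le n+m+5}\min\{1,e^{-(n-N_j(x))/\Lambda}\}\lesssim1,
\]
because these values $N_j(x)$ are $1$-separated. The second terms come from sites with $B_\beta\subset B(x,2r_\alpha)$. They also have sum $\lesssim1$, by \eqref{eq:mass}.

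\emph{Proof of \textup{(II)}.} A deep site centred outside $W$ is far, by (W2). It has $j<j_0$, so $N_j(x)\le n+m'$. We apply \eqref{eq:hit} to it. A deep site centred in $W$ has $d_\beta<r_\alpha$, by (W3). We apply \eqref{eq:indirect} to it.

A deep site with $d_\beta<r_\alpha$ has $r_\beta<r_\alpha$. Otherwise \eqref{eq:gen} would give
\[
n+q-m<N_{k_\beta}(x)\le N_{k_\alpha}(x)\le n+m+5,
\]
contrary to the choice of $q$. So such a site has $B_\beta\subset B(x,4r_\alpha)$. By \eqref{eq:mass}, the expectation in (II) is
\[
\lesssim\sum_{n'\ge n+q}\Bigl(e^{-(n'-N_{k_\alpha}(x))/\Lambda}+\sum_{j<j_0\text{ busy at }x}e^{-(n'-N_j(x))/\Lambda}\Bigr)
\lesssim e^{-(q-m')/\Lambda}\le e^{-q/(2\Lambda)}.\qedhere
\]
\end{proof}

\subsection{From atoms to the certificate}

\begin{proposition}\label{prop:graph}
We have $\kappa(\Gamma)\lesssim1$.
\end{proposition}

\begin{proof}
Let $\mu$ be finitely supported, and choose a $1$-Lipschitz $f$ with $\int f\,d\mu=\|\mu\|$. Routing an optimal transport plan along geodesics gives a function $J$ on $\Gamma$ such that
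\[
\int_\Gamma|J|\le\|\mu\|,\qquad\int v\,d\mu=\int_\Gamma v'J\quad\text{for all Lipschitz }v.
\]
Apply Proposition~\ref{prop:atoms} to $f$ and the random feature $\ph$.

For a site $\alpha$, let $g_\alpha$ be the function of Lemma~\ref{lem:id} with $G=G_\alpha$, $s=\delta r_\alpha$ and $a=a_\alpha$. Then $|g_\alpha'|\lesssim1$ on $Z_\alpha(\ph)$. On the event $\eps_\alpha=0$, take $\ph_0,\ph_1,S$ as in Lemma~\ref{lem:coll}, and let $\hat g_\alpha$ be a primitive of $g_\alpha'\one_S$. Put
\[
v_\alpha=\one[\eps_\alpha=0]\,\bigl(\hat g_\alpha\circ\ph_1-\hat g_\alpha\circ\ph_0\bigr).
\]
This function is supported in $B_\alpha$ and has Lipschitz constant $\lesssim1$.

\emph{The monitor controls the $v_\alpha$.} The law of $\ph_1$ given $\eps_\alpha=0$ is the law of $\ph$ given $\eps_\alpha=1$. So \eqref{eq:tail} and \eqref{eq:free} give
\begin{equation}\label{eq:control}
\sum_\alpha\E\Bigl|\int v_\alpha\,d\mu\Bigr|
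\lesssim\frac1p\sum_\alpha\E\int_{S_\alpha(\ph)}|H_\ph|
\le\frac{qM}p\,\E\|\ph_\#\mu\|.
\end{equation}

\emph{The $v_\alpha$ reconstruct $f$.} By the chain rule and Fubini's theorem, for almost every $x$ we have, almost surely,
\begin{equation}\label{eq:chain}
v_\alpha'(x)=\one[\eps_\alpha=0]\Bigl(\one_S(\ph_1(x))\,(g_\alpha\circ\ph_1)'(x)-\one_S(\ph_0(x))\,(g_\alpha\circ\ph_0)'(x)\Bigr).
\end{equation}
We estimate $e_n(x)=u_n'(x)-\sum_{\alpha\in\cA_n}\E v_\alpha'(x)$. Write $\cL=\cL_{x,n}$, and let $\alpha\in\cA_n$ with $x\in B_\alpha$.

By Lemma~\ref{lem:coll}, replacing both factors $\one_S$ in \eqref{eq:chain} by $\one_{\cL^c}$ changes the expectation by $\lesssim\eta$. On $\{\eps_\alpha=0\}$, the variable $a_\alpha$ is independent of $\ph$, and $\ph$ determines both $\cL$ and $G_\alpha$. We can therefore integrate over $a_\alpha$ by Lemma~\ref{lem:id}. Dropping the factor $\one[\eps_\alpha=0]$ then costs $\lesssim p$. Hence
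\[
\Bigl|\E v_\alpha'(x)-\E\bigl[\one_{\cL^c}(\theta_\alpha^2\,G_\alpha\circ\ph)'(x)\bigr]\Bigr|\lesssim\eta+p.
\]
The event $\cL$ is the same for all these $\alpha$. By \eqref{eq:atoms}, the second expectations add up to $\Pp(\cL^c)u_n'(x)$. This equals $u_n'(x)$, because by (W1) either $\cL$ is empty or $u_n'(x)=0$. With \eqref{eq:overlap} we get $|e_n(x)|\lesssim\eta+p$.

Only $q$ generations can contribute at $x$. If no ball $B_\alpha$ of generation $n$ contains $x$, then all terms of $e_n(x)$ vanish. If $x\in B_\beta$ for a site of generation at least $n+q$, then $\cL_{x,n}$ is certain, by (W2). Again all terms vanish, by (W1) and Lemma~\ref{lem:coll}. The generations of the balls containing $x$ are less than $N(x)<\infty$. So at most $q$ values of $n$ remain. Thus $\sum_\alpha|v_\alpha'|\lesssim q$, which justifies the interchanges below, and
\[
\Bigl|f'-\sum_\alpha\E v_\alpha'\Bigr|\lesssim q\bigl(e^{-q/(2\Lambda)}+M^{-1}+p\bigr)\qquad\text{almost everywhere.}
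\]

Choose $q$, then $M$ and $p$, so that this bound, with its implicit constant, is at most $\frac12$. We can do so with $q,M,1/p\lesssim1$, independently of $\mu$. Then
\[
\|\mu\|=\int_\Gamma f'J\le\sum_\alpha\E\int v_\alpha\,d\mu+\tfrac12\|\mu\|.
\]
By \eqref{eq:control}, $\|\mu\|\lesssim\E\|\ph_\#\mu\|$. The function $\frac23\ph$ is the required monitor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:red} and~\ref{lem:graph} and Proposition~\ref{prop:graph} give the upper bound. Theorem~\ref{thm:sqrt} gives the converse implication.

Let $X$ be connected. Then $\mathcal H^1(B(x,r))\ge r$ for $r\le\frac12\diam X$. So Ahlfors $1$-regularity means that $\mathcal H^1(B(x,r))\le Dr$ for some $D$ and all $x,r$. If $\tau(X)<\infty$, this follows from Lemma~\ref{lem:red}(c).

Conversely, assume this bound. Let $Y\subset X$ be finite with diameter $R$, and let $x\in Y$. For small $s$, extend $Y$ to a maximal $s$-separated set, and join its points at distance at most $2s$. This graph is connected and has $O(DR/s)$ vertices in $B(x,2R)$. In the subgraph induced on that ball, a component meeting $Y$ is either the whole graph or has at least $R/(4s)$ vertices. So there are $O(D)$ such components, and they can be joined at cost $R$ each. This gives a tree of length $O(DR)$ containing $Y$. Traversing it shows that $\MST(Y)=O(DR)$.
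\end{proof}

\section{Failure modes and a barrier}\label{sec:fail}

\subsection{Why (A2) must be assumed}

In \cite[Section 3.2]{GGRB}, Lipschitz continuity of the conditional risk is deduced from that of the loss and the predictor. That step also needs control of how the label depends on the covariate. Let $X=\{0,\rho\}$, with label $0$ at $0$ and label $1$ at $\rho$. Use the zero predictor and the absolute loss. Moving from $\delta_0$ to $\delta_\rho$ raises the risk by $1$, although the predictor has Lipschitz constant $0$. None of our proofs uses that step.

\subsection{The number of features}

\begin{proof}[Proof of Proposition~\ref{prop:neg}]
The vertex sets of the trees in (T3) satisfy $\tau\le\tau_0:=2c_0$, since a set of vertices spans a subtree of the same diameter. Put $\tau_1=2\tau_0$ and induct on $s$. For $s=0$, take two points.

Let $Y$ be the space for $(s-1,\eta/2)$, scaled to diameter $1/(4\tau_0)$. Choose $\gamma>0$ such that $\gamma|\nu|(Y)\le\eta\|\nu\|$ for every $\nu$ of mass zero on $Y$. Take a tree $T$ from (T3), and let $X$ consist of a copy $Y_t$ of $Y$ for each vertex $t$. Points of distinct copies $Y_t,Y_{t'}$ are at distance $d_T(t,t')$.

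A set of diameter $R$ that meets $k\ge2$ copies has $k\le2\tau_0R$. Its minimum spanning tree has length at most $\tau_0R+k/2\le\tau_1R$. So $\tau(X)\le\tau_1$.

Let $\ph_1,\dots,\ph_s$ be given, and fix a base point of $Y$. Order the vertices $t$ by the value of $\ph_1$ at the base point of $Y_t$. Neighbours have values within $1$. So some unit interval contains the values of at least as many vertices as the bandwidth of $T$. Take that bandwidth large in terms of $Y,s,\gamma$. The pigeonhole principle then gives two copies $Y_t,Y_{t'}$ on which $\ph_1$ agrees to within $\gamma$, and on which each other $\ph_i$ agrees to within $\gamma$ up to an additive constant.

The induction hypothesis gives $\nu\ne0$ on $Y_t$ with $\|\ph_{i\#}\nu\|\le\frac\eta2\|\nu\|$ for $i\ge2$. Let $\nu'$ be its copy on $Y_{t'}$, and put $\mu=\nu-\nu'$. Use a potential for $\nu$ that vanishes at the base point, with opposite signs on the two copies. This shows that $\|\mu\|\ge2\|\nu\|$. Finally,
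\[
\|\ph_{1\#}\mu\|\le\gamma|\nu|(Y),\qquad\|\ph_{i\#}\mu\|\le\eta\|\nu\|+\gamma|\nu|(Y)\quad(i\ge2).
\]
Both bounds are at most $\eta\|\mu\|$. Normalize the positive and negative parts of $\mu$ to obtain $P$ and $Q$.
\end{proof}

\section{Worked examples}\label{sec:ex}

\begin{example}[A categorical covariate]
Let $X$ have $n$ points at mutual distance $1$. Then $\tau=n-1$. Take $\ph$ to be the indicator of a uniformly random subset. Khintchine's inequality gives $\E\|\ph_\#\mu\|\ge\|\mu\|_{\ell_2}/\sqrt8\ge\|\mu\|/\sqrt{2n}$. Hence $\frac12\sqrt{n-1}\le\kappa\le\sqrt{2n}$.
\end{example}

\begin{example}[A grid]
For $X=\{1,\dots,n\}^k\subset\R^k$ with $k\ge2$ fixed, $\tau$ is of order $n^{k-1}$. So $\kappa=n^{(k-1)/2}$ up to powers of $\log n$. This is the loss with the best nonlinear features.
\end{example}

\begin{example}[A one-dimensional set with $\kappa=\infty$]\label{ex:cantor}
Let $X$ be the four-corner Cantor set with ratio $1/4$. Choose one point in each of its $4^n$ cells of level $n$. For each $k\le n$, a spanning tree has at least $4^k-1$ edges of length at least $4^{-k}$. So its length is at least a constant times $n$, and $\kappa(X)=\infty$. Yet $X$ is bi-Lipschitz to a subset of a metric tree, so its Wasserstein distance does embed in $L_1$.
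\end{example}

\section{Conclusion}

Wasserstein shift can be certified through fixed one-dimensional features, with bounded loss, exactly when every finite set of covariates has a spanning tree of length comparable to its diameter. The same condition decides when additive structure costs only a constant factor in a Lipschitz certificate.

The quantitative picture is not complete. The exponent $1/2$ is correct on every finite space up to logarithms of its size and aspect ratio. Our bound without logarithms has a larger exponent, which we have not optimized. Whether $\kappa\le C\sqrt\tau$ always holds remains open. So does a characterization of the spaces on which finitely many features suffice.

\end{document}
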